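# HOW SMALL CAN THE MATRIX INEQUALITIES OF ROBUST TRUSS TOPOLOGY DESIGN BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal and Nemirovski described the worst-case compliance of a truss over a $q$-dimensional ellipsoid of loads by linear matrix inequalities (LMIs) of order $q+1$. We show that if only polynomially many LMIs of order $k$, $2\le k\le q$, are allowed, then the worst-case loss of accuracy is a factor $\min\{\sqrt q,q/k\}$, up to logarithms. For every ground structure we give a conic quadratic system of polynomial size which bounds the compliance within the factor $\sqrt q$. We then construct planar ground structures, with sliding supports and polynomially many bars, on which every system of $N$ LMIs of order $k$ that approximates the compliance of all designs loses a factor of at least $\mathrm{const}\cdot\min\{\sqrt q,q/k\}/\ln^9(qN)$, whatever auxiliary variables it uses. For exact descriptions, the order $q+1$ cannot in general be lowered at all.

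**Key words.** truss topology design, robustness, semidefinite programming, conic quadratic programming, extended formulations, lower bounds

**AMS subject classifications.** 90C22, 90C17, 74P05, 68Q17

## 1. Introduction.

In robust truss topology design, a given volume of material is distributed among tentative bars so that the structure is stiff under every load from an uncertainty set. The basic model is due to Ben-Tal and Nemirovski [4]. They took a $q$-dimensional ellipsoid as this set and reduced the problem to a semidefinite program with one linear matrix inequality (LMI) of order $q+1$ per bar. Their compliance constraint has since become a component of larger models, including models with discrete variables [17, 25].

For a finite list of loads, LMIs of order 2 (that is, conic quadratic constraints) suffice [5]. It is natural to ask whether the ellipsoid really requires more. In this paper we ask how accurately the robust compliance, as a function of the bar volumes, can be described by a moderate number of LMIs of order $k$. Using the $q$ half-axes as scenarios guarantees a factor $q$, and using them in groups guarantees a factor of order $q/k$. We show that LMIs of order 2 already achieve $\sqrt q$. Our main result is that, on suitable planar ground structures, no system of polynomial size improves on $\min\{\sqrt q,q/k\}$ by more than a power of $\ln q$. Thus, in the worst case and up to logarithms, nothing is gained by raising the order from 2 to $\sqrt q$, and even a constant factor requires the order used in [4].

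Lower bounds of related kinds are known for the semidefinite cone itself. Fawzi [10] and Averkov [2] proved that it has no exact description by smaller LMIs, and our statement on exact descriptions is an application of their method. Polyhedral approximations were treated in [6, 11]. Song and Parrilo [23] showed that a constant-factor approximation of the unit-trace section of the cone of order $n$ requires $\exp(\mathrm{const}\cdot\min\{\sqrt n,n/k\})$ LMIs of order $k$. They point out that approximations exploiting the data of a particular problem may do better. That is our situation: the stiffness matrix is a nonnegative combination of polynomially many known rank 1 matrices, and the system may be tailored to them. For combinatorial problems, lower bounds on approximate linear formulations were proved in [7, 19], and exponential bounds for semidefinite formulations have recently appeared in [18, 26]. The function studied here has a small exact semidefinite description, so a lower bound must distinguish between orders of LMIs. Our proof builds on the lifting technique of [7, 13, 14, 19], which we extend to matrix-valued factors by the rescaling of Barthe [3] and Forster [12].

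The plan is as follows. Section 2 defines the approximations in question, settles the exact case by a small example, and states the two main theorems. Section 3 derives the upper bound. Sections 4–6 prove the lower bound: we build the ground structure (section 4), construct a signed distribution of displacements under which it appears very flexible (section 5), and show that small LMIs cannot tell this distribution from a true one (section 6). Section 7 comments on the scope of the results.

## 2. Describing the robust compliance by small LMIs.

### 2.1. Compliance and its approximations.

We use the model of [4]. A ground structure consists of nodes and $m$ tentative bars, which may cross. In the plane, a node is *free*, *fixed*, or *sliding* along a given line. Virtual displacements form a vector $x\in R^n$. If bar $i$ links the nodes $P$ and $P'$, it is assigned a vector $b_i$ such that $b_i^Tx$ is a fixed nonzero multiple of $(P-P')^T(x_P-x_{P'})$. The designs and their stiffness matrices are

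$$t\in T=\Big\{t\in R^m\ \Big|\ t\ge0,\ \sum_i t_i=V\Big\},\qquad A(t)=\sum_{i=1}^m t_ib_ib_i^T .$$

We assume that the data are *well posed*, i.e., $\sum_i b_ib_i^T\succ0$, and call $x^TA(t)x$ the *energy*. The loads are $Qe$, $|e|\le1$, where $Q$ is an $n\times q$ matrix of rank $q$ and $|\cdot|$ is the Euclidean norm. The robust compliance is

$$c(t)=\sup_{|e|\le1,\ x\in R^n}\big[2(Qe)^Tx-x^TA(t)x\big].$$

For $\tau>0$ one has [4, Remark 2.2]

$$c(t)\le\tau\iff \tau A(t)\succeq QQ^T. \tag{2.1}$$

DEFINITION 2.1. *A $(k,N)$-system consists of at most $N$ LMIs of order at most $k$ and any number of linear equations, in the variables $t,\tau$ and finitely many auxiliary variables. It is a $\rho$-approximation, $\rho\ge1$, if the projection $\mathcal P$ of its solution set onto $(t,\tau)$ satisfies*

$$\{(t,\tau)\mid t\in T,\ \rho\,c(t)\le\tau\}\ \subset\ \mathcal P\ \subset\ \{(t,\tau)\mid t\in T,\ c(t)\le\tau\}.$$

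*It is exact if $\rho=1$.*

The coefficients may depend on the data in any way. Minimizing $\tau$ over a $\rho$-approximation gives a design within the factor $\rho$ of the optimum. This remains true under any further constraints on $t$, such as the bounds on bar volumes in [4, Remark 3.1]. The case $k=1$ is linear programming. The case $k=2$ is conic quadratic programming, since a second order cone of dimension $r$ can be represented by $O(r)$ LMIs of order 2.

The constraints of the "bar-forces" problem of [4, section 5] are

$$\sum_i L_i=\tau I_q,\quad \sum_i b_id_i^T=Q,\quad \sum_i t_i=V,\quad \begin{pmatrix}L_i&d_i\\ d_i^T&t_i\end{pmatrix}\succeq0,\ \ i=1,\dots,m. \tag{2.2}$$

They form an exact $(q+1,m)$-system. Indeed, they imply $c(t)\le\tau$ by [4, Theorem 5.2]. Conversely, if $c(t)\le\tau$, there is an $n\times q$ matrix $X$ with

$$A(t)X=Q,\qquad X^TA(t)X\preceq c(t)I_q, \tag{2.3}$$

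and one can take $d_i=t_iX^Tb_i$ and $L_i=t_iX^Tb_ib_i^TX+m^{-1}(\tau I_q-X^TA(t)X)$.

### 2.2. Exact descriptions: A motivating example.

Both our lower bounds start from the following form of the factorization theorem for extended formulations (cf. [6, 15]).

LEMMA 2.2. *Let a $(k,N)$-system be a $\rho$-approximation. Then there are positive semidefinite matrices $\mathcal A_l(t)$, $\mathcal B_l(x)$ of order at most $k$ such that*

$$\rho\,x^TA(t)x-|Q^Tx|^2=\sum_{l=0}^N\operatorname{Tr}\big(\mathcal A_l(t)\mathcal B_l(x)\big) \tag{2.4}$$

*for all $x\in R^n$ and all $t\in T$ with $c(t)\le1$.*

*Proof.* Let $\mathcal S$ be the set of solutions with $\tau=\rho$. Every $t$ in question extends to a point of $\mathcal S$. Let $\mathcal A_1(t),\dots,\mathcal A_N(t)$ be the matrices of the LMIs at this point, and let $\mathcal A_0=1$. For fixed $x$, the left-hand side of (2.4) is an affine function, nonnegative on $\mathcal S$ by (2.1).

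The kernel of each LMI at a relative interior point of $\mathcal S$ is contained in its kernel at every point of the affine hull of $\mathcal S$. Restrict the variables to this hull, and the matrices to the orthogonal complements of these kernels. This gives a strictly feasible description of $\mathcal S$. By conic duality, our affine function equals on $\mathcal S$ a nonnegative constant $\mathcal B_0(x)$ plus a sum of inner products of the LMIs with positive semidefinite matrices $\mathcal B_l(x)$. □

We shall equalize the volumes of different designs by means of an *idle bar*. It links an extra fixed node with an extra unloaded node sliding along the bar, and it receives all unused volume. The extra node is at rest in all displacements which we substitute into (2.4).

PROPOSITION 2.3. *For every $q\ge1$ there are planar data with $O(q^2)$ bars which admit no exact $(q,N)$-system, for any $N$.*

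*Proof.* Place nodes $0,\dots,q$ on a circle, let them slide radially, and fix the center. Take all spokes, all chords, and an idle bar. The elongations of the spokes and chords are proportional to $x_i$ and $x_i+x_j$, respectively. Let $Q^Tx=(x_1,\dots,x_q)$. For $0<s<1/2$ set $v_i=s^i$. Then

$$|Q^Tx|^2+\Big(\sum_{i=0}^q v_ix_i\Big)^2=\sum_{i<j}v_iv_j(x_i+x_j)^2+\sum_i\Big[1_{i\ge1}+v_i\Big(v_i-\sum_{j\ne i}v_j\Big)\Big]x_i^2 .$$

All coefficients on the right are nonnegative and bounded in $s$. Hence, for a suitable $V$, this is the energy of the spokes and chords of a design $t^s\in T$, and $c(t^s)\le1$.

Assume that an exact $(q,N)$-system exists. For a set $Y$ of $q$ numbers, let $x^Y$ be the vector of coefficients of the polynomial $\prod_{s'\in Y}(s-s')$. By (2.4),

$$\prod_{s'\in Y}(s-s')^2=\sum_l\operatorname{Tr}\big(\mathcal A_l(t^s)\mathcal B_l(x^Y)\big). \tag{2.5}$$

We now argue as in [2, 10]. By Ramsey's theorem, we can restrict $s$ to an infinite set such that, for its subsets $Y'$ with at most $q+1$ elements, the dimension of $\sum_{s\in Y'}\operatorname{Range}\mathcal A_l(t^s)$ depends only on $l$ and $|Y'|$. This dimension is at most $q$. For each $l$ it is therefore the same for two consecutive values of $|Y'|$ among $0,\dots,q+1$. Consequently, if $|Y|=q$ and $s\notin Y$, then

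$$\operatorname{Range}\mathcal A_l(t^s)\subset\sum_{s'\in Y}\operatorname{Range}\mathcal A_l(t^{s'}).$$

By (2.5) at the points of $Y$, the matrix $\mathcal B_l(x^Y)$ vanishes on the latter space. Thus the right-hand side of (2.5) vanishes at $s$, while the left-hand side does not. □

### 2.3. The main results.

Proposition 2.3 leaves open the possibility that small LMIs give very accurate approximations. The next two theorems show how accurate they can be.

THEOREM 2.4. *For all well-posed data there exist*

(i) *a $(2,(m+1)^2)$-system which is a $\sqrt q$-approximation;*

(ii) *for every $k\ge2$, a $(k,mr)$-system which is an $r$-approximation, where $r=\lceil q/(k-1)\rceil$.*

THEOREM 2.5. *There is an absolute constant $\kappa>0$ such that for every $q\ge2$ there are well-posed planar data with $q^{O(1)}$ bars and the following property. The loads form the unit ball of horizontal forces at $q$ horizontally sliding nodes, and, for all $k,N\ge1$, every $(k,N)$-system which is a $\rho$-approximation satisfies*

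$$\rho\ \ge\ \kappa\,\frac{\min\{\sqrt q,\ q/k\}}{\ln^9(qN)}. \tag{2.6}$$

In particular, on these data a conic quadratic approximation with $\rho\le q^{1/2-\gamma}$, $\gamma>0$, needs at least $q^{-1}\exp(\mathrm{const}\cdot q^{\gamma/9})$ LMIs. For systems of polynomial size, the results can be summarized as follows.

| Order of the LMIs | Best factor valid for all data |
|---|---|
| $2\le k\le\sqrt q$ | $\sqrt q$, up to a power of $\ln q$ |
| $\sqrt q\le k\le q$ | $q/k$, up to a power of $\ln q$; exactness is impossible |
| $k=q+1$ | 1, attained by (2.2) |

## 3. Deriving a conic quadratic approximation.

By (2.1), we have to certify that $A(t)-\tau^{-1}QQ^T$ is positive semidefinite. We do so by writing its quadratic form as a sum of squares, each involving the elongations of two bars:

$$(\mathrm{TD_{cq}})\qquad
\begin{array}{l}
\displaystyle A(t)-\lambda QQ^T=\sum_{i,j=1}^m[b_i;b_j]\,G_{ij}\,[b_i;b_j]^T,\\[3mm]
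G_{ij}\succeq0,\qquad \begin{pmatrix}\tau&1\\1&\lambda\end{pmatrix}\succeq0,\qquad t\in T .
\end{array}$$

Here $[b_i;b_j]$ is the matrix with columns $b_i,b_j$, and the $G_{ij}$ are $2\times2$ matrix variables. This is the scaled diagonal dominance restriction (see [1]), applied in the space of bar elongations. The estimate below is akin to the Kadets–Snobar bound on projection constants [16].

*Proof of Theorem 2.4.* (i) The system $(\mathrm{TD_{cq}})$ has $m^2+m+1$ LMIs. Its solutions satisfy $\tau>0$ and $A(t)\succeq\lambda QQ^T\succeq\tau^{-1}QQ^T$, so that $c(t)\le\tau$.

Conversely, let $t\in T$ and $\tau\ge\sqrt q\,c$, where $c=c(t)$. Take $X$ from (2.3) and set

$$g_i=\sqrt{t_i}\,X^Tb_i,\qquad y_i=\sqrt{t_i}\,b_i^Tx,\qquad H_{ij}=g_i^Tg_j .$$

Then $x^TA(t)x=|y|^2$, $Q^Tx=\sum_iy_ig_i$, and $\sum_ig_ig_i^T\preceq cI_q$. By Cauchy's inequality,

$$\sum_j|H_{ij}||g_j|\le\Big(\sum_j(g_i^Tg_j)^2\Big)^{1/2}\Big(\sum_j|g_j|^2\Big)^{1/2}\le\sqrt c\,|g_i|\sqrt{qc}\le\tau|g_i|. \tag{3.1}$$

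Summing over the indices with nonzero $g_i,g_j$, we have the identity

$$\sum_iy_i^2\sum_j\frac{|H_{ij}||g_j|}{|g_i|}-|Q^Tx|^2=\frac12\sum_{i,j}|H_{ij}||g_i||g_j|\Big(\frac{y_i}{|g_i|}-\operatorname{sign}(H_{ij})\frac{y_j}{|g_j|}\Big)^2 .$$

By (3.1), $\tau|y|^2-|Q^Tx|^2$ equals the right-hand side plus a nonnegative combination of the $y_i^2$. Division by $\tau$ gives a solution of $(\mathrm{TD_{cq}})$ with $\lambda=1/\tau$.

(ii) Split $Q$ into blocks $Q_1,\dots,Q_r$ of at most $k-1$ columns. For each block impose (2.2), with $\tau/r$ in place of $\tau$. These constraints say that $(\tau/r)A(t)\succeq Q_lQ_l^T$ for all $l$. Adding them gives $c(t)\le\tau$. Since $Q_lQ_l^T\preceq QQ^T$, they hold whenever $r\,c(t)\le\tau$. □

## 4. A difficult ground structure.

We turn to Theorem 2.5. Since $\rho\ge1$, bounded values of $q$ are covered by the choice of $\kappa$, and from now on $q$ exceeds a suitable absolute constant. The symbols $O(1)$ and $C_i$ denote positive absolute constants. We set

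$$L=2q^8,\qquad D=L^{30}.$$

### 4.1. A quadratic form.

Let $U=(u_{ij})$ be a $q^3\times q$ matrix with entries $\pm q^{-3/2}$ and columns $u_j$. Consider variables $y=(w_j,z_i,s_{ij})$, where $1\le i\le q^3$ and $1\le j\le q$, and put $s_{0j}=0$. The positive definite form

$$\mathcal E(y)=\sum_iz_i^2+q^3\sum_{i,j}(s_{ij}-s_{i-1,j}-u_{ij}z_i)^2+\sum_j(w_j-s_{q^3,j})^2 \tag{4.1}$$

penalizes the size of $z$ and the errors in a term-by-term computation of $w=U^Tz$.

We call the indices of the coordinates of $y$ *sites*; there are at most $2q^4$ of them. The sites of the $w_j$ are *loaded* and are identified with $1,\dots,q$. The others are *inner*. A set of sites is *closed* if along with the site of $s_{ij}$ it always contains $j$. Passing to the closure of a set adds at most one loaded site for each inner one.

To a site $v$ we assign a vector $f_v\in R^{q^3}$. For $z_i$ it is the $i$th basic unit vector, for $s_{ij}$ it is $(u_{1j},\dots,u_{ij},0,\dots,0)^T$, and for $w_j$ it is $u_j$. Let $\operatorname{span}W$ be the span of the $f_v$, $v\in W$.

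We shall repeatedly use the following fact [24, Chapter 4]. The unit sphere of $R^r$ has a $1/4$-net of at most $9^r$ points, and the maximum modulus of a linear or quadratic form on the sphere is at most twice its maximum modulus on the net.

LEMMA 4.1. *There is $C_1\ge1$ such that $U$ can be chosen with the following properties. First, $\|U^TU-I\|\le C_1/q$. Second, if $r\ge1$ is an integer with $\delta:=C_1\sqrt{r\ln q/q}\le1$, $W$ is a closed set of at most $r$ sites, and $f\in\operatorname{span}W$ is a unit vector, then*

$$\Big|\sum_{j\notin W}\big((u_j^Tf)^2-q^{-3}\big)\Big|\le\delta q^{-2},\qquad \max_{j\notin W}|u_j^Tf|\le\delta q^{-1}. \tag{4.2}$$

*Proof.* Choose the signs independently and uniformly. For a unit $e\in R^q$, $|Ue|^2$ is an average of $q^3$ independent subexponential variables with mean 1. By Bernstein's inequality [24, Chapter 2], it deviates from 1 by more than $C_1/(2q)$ with probability at most $2\exp(-C_1^2q/O(1))$. A net of $9^q$ points gives the first property with probability tending to 1, if $C_1$ is large.

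The space $\operatorname{span}W$ depends only on the columns $u_j$, $j\in W$. Condition on them and fix a net in its unit sphere. For $f$ in the net, the variables $q^{3/2}u_j^Tf$, $j\notin W$, are independent Rademacher sums with variance 1. By the inequalities of Bernstein and Hoeffding, (4.2) with $\delta/2$ in place of $\delta$ fails with probability at most $(2q+2)\exp(-q\delta^2/O(1))$. There are at most $(3q^4)^r$ sets $W$, each with at most $9^r$ net points. For large $C_1$, the sum of these probabilities over all net points, all $W$, and all $r$ tends to 0. □

Fix such a $U$; then $\|U\|^2\le2$. The difference $w_j-u_j^Tz$ is the sum of the $q^3+1$ errors in column $j$. By Cauchy's inequality,

$$|w|^2\le6\,\mathcal E(y). \tag{4.3}$$

### 4.2. Realizing the form by bars.

By *terminals* we mean distinct nodes on the horizontal axis which slide horizontally. Linear equations are known to be expressible by planar trusses [20]; we need the following simple version.

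LEMMA 4.2. *Let $\ell$ be a nonzero linear form of the displacements of at most three terminals. One can attach to these terminals new free and fixed nodes and at most five bars of positive volumes so that*

(i) *the energy of these bars is always at least $\ell^2/5$;*

(ii) *for any displacements of the terminals, the new nodes can be displaced so that this energy equals $\ell^2$;*

(iii) *if the energy is zero and the terminals are at rest, then so are the new nodes.*

*Proof.* Let $\ell$ involve three terminals $P_r=(X_r,0)$ with nonzero coefficients $\lambda_r$. Take a free node $P=(X,1)$ with $X\ne X_1,X_2$. For $r=1,2$, let $\phi_r$ be the vector parallel to $P-P_r$ with horizontal component $\lambda_r$. These two vectors are linearly independent. The line through $P$ with direction $\phi_1+\phi_2$ contains $P_3$ only if

$$\sum_{r=1}^2\lambda_r\frac{X_r-X_3}{X-X_r}=0,$$

and we choose $X$ so that this fails. On the line take a free node $P'\neq P$ with abscissa different from $X_3$. Let $\phi_3$ be parallel to $P'-P_3$ with horizontal component $\lambda_3$; it is independent of $\phi_1+\phi_2$. Finally, take a fixed node $P''\ne P'$ on the line through $P'$ with direction $\phi_1+\phi_2+\phi_3$. Each choice can avoid all nodes placed earlier. We have

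$$\begin{aligned}\ell={}&\phi_1^T(x_{P_1}-x_P)+\phi_2^T(x_{P_2}-x_P)+(\phi_1+\phi_2)^T(x_P-x_{P'})\\&+\phi_3^T(x_{P_3}-x_{P'})+(\phi_1+\phi_2+\phi_3)^T(x_{P'}-x_{P''}).\end{aligned}$$

Each term is a nonzero multiple of the elongation of a bar. Give this bar the volume for which its energy is the square of the term. Then (i) is Cauchy's inequality. There is a unique $x_P$ annihilating the first two terms, and then a unique $x_{P'}$ annihilating the next two. This gives (ii) and (iii).

For two terminals, fix $P'$ and keep the first three terms. For one terminal, fix $P$ and keep the first term. □

We create one terminal for every loaded site $j$, and $D$ terminals $(h,1),\dots,(h,D)$ for every inner site $h$. A *selection* $\alpha=(\sigma,a)$ consists of a sign $\sigma_j$ for each loaded site and a number $a_h\in\{1,\dots,D\}$ for each inner site. Let $\mathcal X$ be the set of all selections. For a vector $\beta$ indexed by the terminals, define $y(\alpha,\beta)$ by

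$$y_j=\sigma_j\beta_j\quad(j\text{ loaded}),\qquad y_h=\beta_{h,a_h}\quad(h\text{ inner}).$$

The loaded sites are not replicated, so the dimension of the load remains $q$. This is what allows the bound to be sharp in $q$.

Let $\beta$ be the displacements of the terminals. Each term of $\mathcal E(y(\alpha,\beta))$ is the square of a form as in Lemma 4.2. For each term of (4.1), and each form which it yields as $\alpha$ varies, attach the bars given by the lemma. Add an idle bar. The resulting ground structure has $O(1)q^4D^3=q^{O(1)}$ bars. It is well posed by (i), (iii), and the definiteness of $\mathcal E$. We let $Q^Tx=(\beta_1,\dots,\beta_q)$.

The design $t^\alpha$ gives the bars attached to the terms of $\mathcal E(y(\alpha,\cdot))$ thirty times the volumes of Lemma 4.2. The other bars get zero volume, except for the idle bar, which brings the total to a common value $V$. By (i) and (4.3), $c(t^\alpha)\le1$. By (ii), each $\beta$ extends to a displacement $x$, independent of $\alpha$, such that

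$$\rho\,x^TA(t^\alpha)x-|Q^Tx|^2=30\rho\,\mathcal E(y)-|w|^2,\qquad y=y(\alpha,\beta). \tag{4.4}$$

## 5. A signed distribution of displacements.

Suppose that a $(k,N)$-system is a $\rho$-approximation for the data of section 4. Set

$$d=\lceil20\ln(qN)\rceil,\qquad \eta^2=\frac{\kappa_0}{d^4\max\{\sqrt q,k\}},\qquad \varepsilon=\frac{C_2d^5}{q\eta^2}=\frac{C_2d^9}{\kappa_0\min\{\sqrt q,q/k\}}. \tag{5.1}$$

The large constant $C_2$ will be chosen in this section, and the small absolute constant $\kappa_0\le1/4$ in the next. To prove (2.6) it suffices to show that $\rho>1/(240\varepsilon)$. We therefore assume that

$$\rho\le1/(240\varepsilon) \tag{5.2}$$

and seek a contradiction. Since $\rho\ge1$, we have $\varepsilon\le1$. Together with (5.1) and (5.2), this gives

$$k\le q,\qquad d^2\le q,\qquad \rho\le\sqrt q\le\varepsilon q,\qquad \eta^2\ge1/q,\qquad d\ge\ln(2L).$$

### 5.1. Local Gaussian laws.

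Let

$$\Gamma=\varepsilon q^{-2}I+\sum_{j=1}^q(u_ju_j^T-q^{-3}I).$$

The diagonal entries of this matrix equal $\varepsilon q^{-2}$. By Lemma 4.1, $\delta_0:=\|U^T\Gamma U-I\|\le O(1)/q$. The matrix $\Xi=(1+\delta_0)I-U^T\Gamma U$ is positive semidefinite and has norm at most $2\delta_0$. We regard it as indexed by the loaded sites and extend it by zeros to all sites. Consider the formal covariances

$$\operatorname{cov}(v,v')=f_v^T\Gamma f_{v'}+\Xi_{vv'}. \tag{5.3}$$

On the loaded sites they form the matrix $(1+\delta_0)I$. Call a set of sites *small* if it is contained in a closed set of at most $3d$ sites. Every set of at most $d$ sites is small.

LEMMA 5.1. *On every small set, (5.3) is the covariance matrix of a centered Gaussian vector $(\theta_vG_v)$, where each $G_v$ is standard normal and $0<\theta_v\le2$. The $G_j$ at loaded sites are independent. If $W$ is closed, $|W|<3d$, and $j\notin W$ is loaded, then*

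$$\operatorname{Var}\mathbf E[G_j\mid G_W]\le\eta_0^2:=C_3d^2/(\varepsilon q), \tag{5.4}$$

*where $C_3$ does not depend on $C_2$ or $\kappa_0$.*

*Proof.* Use Lemma 4.1 with $r=3d$. Then $\delta\le C_1d/\sqrt q\le\varepsilon/4$ if $C_2$ is large, and $r/q\le\delta$. For closed $W$ with $|W|\le3d$ and $f\in\operatorname{span}W$, (4.2) gives

$$f^T\Gamma f\ge q^{-2}(\varepsilon-r/q-\delta)|f|^2\ge\tfrac12\varepsilon q^{-2}|f|^2. \tag{5.5}$$

Since also $\|\Gamma\|\le2$ and $0<|f_v|\le1$, the first two assertions follow.

For the last one, let $W'=W\cup\{j\}$ and write

$$\Gamma=\lambda I+u_ju_j^T+\sum_{l\in W}u_lu_l^T+\sum_{l\notin W'}(u_lu_l^T-q^{-3}I),\qquad|\lambda|\le1,$$

with $l$ running over loaded sites. The third term maps $\operatorname{span}W$ into itself and has norm at most 2. The bilinear form of the fourth has norm at most $\delta q^{-2}$ on $\operatorname{span}W'$. Thus (4.2) gives $|u_j^T\Gamma f|\le5\delta|f|/q$ for $f\in\operatorname{span}W$. By (5.5),

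$$(u_j^T\Gamma f)^2\le(50\delta^2/\varepsilon)\,f^T\Gamma f .$$

Let $Y=\sum_{v\in W}e_v\theta_vG_v$ and $f=\sum_{v\in W}e_vf_v$. Since $(\Xi e)_j^2\le2\delta_0\,e^T\Xi e$, Cauchy's inequality yields

$$\operatorname{Cov}(\theta_jG_j,Y)^2=\big(u_j^T\Gamma f+(\Xi e)_j\big)^2\le(50\delta^2/\varepsilon+2\delta_0)\operatorname{Var}Y .$$

As $\theta_j\ge1$, taking $Y=\mathbf E[G_j\mid G_W]$ proves (5.4). □

### 5.2. Assembling the local laws.

Cut the real line into $L$ intervals of equal standard Gaussian measure. For standard normal $G$, let $[G]$ be the conditional mean of $G$ on the interval containing it. Then $[G]$ is uniform on a set $\Omega=-\Omega$ of $L$ nonzero numbers. Put $R=2\sqrt{\ln(2L)}\le2\sqrt d$. For every $\omega\in\Omega$,

$$\mathbf E\big[e^{G^2/4}\mid[G]=\omega\big]\le2L. \tag{5.6}$$

By Jensen's inequality, the conditional second moments are at most $R^2$. Hence $\Omega$ and all finite endpoints of the intervals lie in $[-R,R]$. Treating the bounded and the two unbounded intervals separately, we get

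$$\mathbf E(G-[G])^2\le6R^2/L. \tag{5.7}$$

From now on $\omega=(\omega_v)$ is a vector with one entry from $\Omega$ for each site, and expectations over $\omega$ refer to the uniform distribution. For small $W$, let

$$\pi_W(\omega)=L^{|W|}\operatorname{Prob}\{[G_v]=\omega_v\ \ \forall v\in W\}.$$

Let $M_v$ denote averaging over $\omega_v$, and let $\Delta_v=1-M_v$. A set in the subscript denotes the product of the corresponding operators. The local laws are consistent, i.e., $M_v\pi_W=\pi_{W\setminus\{v\}}$. Our signed density is

$$\Phi=\sum_{|W|\le d}\Delta_W\pi_W .$$

Since $0\le\pi_W\le L^{|W|}$, we have

$$|\Phi|\le\sum_{i\le d}(2q^4\cdot2L)^i\le L^{2d}. \tag{5.8}$$

Let $F(\omega)$ be the value of $30\rho\,\mathcal E(y)-|w|^2$ at $y_v=\theta_v\omega_v$.

LEMMA 5.2. *One has $F\le L$ and $\mathbf E\,\Phi F\le-q/4$.*

*Proof.* The first inequality follows from $F\le O(1)\rho q^7R^2$ and $\rho\le\sqrt q$.

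Let $g$ depend only on $\omega_W$, where $|W|\le d$. It is orthogonal to $\Delta_{W'}\pi_{W'}$ unless $W'\subset W$, and $\sum_{W'\subset W}\Delta_{W'}\pi_{W'}=\pi_W$. Thus $\mathbf E\,\Phi g=\mathbf E\,\pi_Wg$. Each term of $F$ can therefore be averaged under its own local law.

The terms $z_i^2$ contribute at most $q^3\cdot\varepsilon q^{-2}=\varepsilon q$ to the average of $\mathcal E$. Before rounding, the errors $s_{ij}-s_{i-1,j}-u_{ij}z_i$ vanish, since the vectors $f_v$ satisfy the same relations. The errors $w_j-s_{q^3,j}$ have variance $\Xi_{jj}\le O(1)/q$. By (5.7), after rounding the last two sums in (4.1) contribute at most $O(1)(1+q^7R^2/L)\le\varepsilon q$. Each $w_j^2$ has mean at least $1/2$. Hence $\mathbf E\,\Phi F\le60\rho\varepsilon q-q/2$, and it remains to use (5.2). □

### 5.3. Dependence on the loaded sites.

For a loaded site $j$, let $O_j$ take the odd part of a function with respect to $\omega_j$. Let $P_j=\Delta_j-O_j$, which takes the even part minus the mean. The operators $M_v,\Delta_v,O_j,P_j$ have norm at most 2 in the uniform norm.

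LEMMA 5.3. *Let $W$ be closed, and let $J,K$ be disjoint sets of loaded sites outside $W$ with $|W|+|J|+|K|\le3d$. Then, pointwise,*

$$|O_JP_K\,\pi_{W\cup J\cup K}|\le\eta^{|J|+2|K|}(\pi_W+2^{-d}).$$

*Proof.* Put $\xi_j=\mathbf E[G_j\mid G_W]$ for $j\in J\cup K$. By (5.1) and (5.4), $\eta^2/\eta_0^2=C_2d^3/C_3$. For large $C_2$ we thus have $\operatorname{Tr}\operatorname{Cov}\xi\le3d\eta_0^2\le1/4$. Let $\xi'$ be a copy of $\xi$ independent of everything else, and let $\zeta=\xi+\sqrt{-1}\,\xi'$. Then

$$\mathbf E\,e^{|\zeta|^2}=\det(I-2\operatorname{Cov}\xi)^{-1}\le2 .$$

Given $G_W$, the vector $G_{J\cup K}$ is Gaussian with mean $\xi$ and covariance $I-\operatorname{Cov}\xi$. Its density at a point $g$, relative to the standard Gaussian law, is $\mathbf E_{\xi'}\prod_j\exp(\zeta_jg_j-\zeta_j^2/2)$, as one verifies by comparing Fourier transforms. Consequently,

$$\pi_{W\cup J\cup K}(\omega)=L^{|W|}\,\mathbf E\Big[1_{\{[G_W]=\omega_W\}}\prod_{j\in J\cup K}\chi(\zeta_j,\omega_j)\Big], \tag{5.9}$$

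where $\chi(z,\omega_j)=\mathbf E[\exp(zG-z^2/2)\mid[G]=\omega_j]$.

The function $\chi$ is entire in $z$, equals 1 at $z=0$, and has mean 1 in $\omega_j$. It satisfies $\chi(z,-\omega_j)=\chi(-z,\omega_j)$ and $|\chi|\le Le^{|z|^2/2}$. For $|z|\le1/R$ we have $|\exp(zG-z^2/2)|\le\exp(1+G^2/(2R^2))$, so (5.6) and Jensen's inequality give $|\chi|\le e^{3/2}<5$. By the Schwarz lemma,

$$|O_j\chi|\le5R|z|,\qquad|P_j\chi|\le6R^2|z|^2\qquad(|z|\le1/R).$$

Apply $O_JP_K$ to (5.9). The event $\max_j|\zeta_j|\le\eta/(5R)$ contributes at most $\eta^{|J|+2|K|}\pi_W$ in modulus. The probability of its complement is at most

$$12d\exp\big(-\eta^2/(100R^2\eta_0^2)\big)\le12d\exp\big(-C_2d^2/(400C_3)\big).$$

By Cauchy's inequality, the complement contributes at most $(2L)^{3d}\le e^{3d^2}$ times the square root of twice this probability. For large $C_2$ this is less than $2^{-d}q^{-3d}\le2^{-d}\eta^{|J|+2|K|}$. □

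We now expand $\Phi$ around a given set of sites.

LEMMA 5.4. *Let $I$ be a set of at most $d/2$ inner sites, let $W$ be its closure, and put*

$$\gamma_I=2L^{3|I|}2^{-d},\qquad\bar\pi=\pi_W+\gamma_I .$$

*Then $\Phi=\sum\Psi_{J,K,S}$. The sum is over disjoint sets $J,K$ of loaded sites and sets $S$ of inner sites, all outside $W$, with $|J|+|K|+|S|\le d$. The function $\Psi_{J,K,S}$ depends only on the sites in $W\cup J\cup K\cup S$. It is odd in each variable from $J$, even in each variable from $K$, and has zero mean in each variable from $K\cup S$. Moreover, $\Psi_{\emptyset,\emptyset,\emptyset}=\pi_W$ and*

$$|\Psi_{J,K,S}|\le L^{3|S|}(2\eta)^{|J|+2|K|}\,\bar\pi. \tag{5.10}$$

*Proof.* Write $r=|J|+|K|+|S|$ and $\Theta=O_JP_K\Delta_S\,\pi_{W\cup J\cup K\cup S}$. Grouping the terms of $\Phi$ gives the expansion, with

$$\Psi_{J,K,S}=\sum_{W'\subset W,\ |W'|\le d-r}\Delta_{W'}M_{W\setminus W'}\Theta. \tag{5.11}$$

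Only (5.10) needs proof. The closure $W^*$ of $W\cup S$ has at most $2|S|$ sites outside $W$, and at most $|S|$ of these are loaded. Apply Lemma 5.3 to $W^*$, $J\setminus W^*$, and $K\setminus W^*$. Then apply at each site of $W^*\setminus W$ the one of the operators $M,\Delta,O,P$ needed to obtain $\Theta$. Since $\pi_{W^*}\le L^{2|S|}\pi_W$ and $\eta^{-2}\le q$, we get

$$|\Theta|\le(4qL^2)^{|S|}\eta^{|J|+2|K|}(\pi_W+2^{-d}).$$

If $r\le d-|W|$, the sum (5.11) equals $\Theta$, and (5.10) follows. Otherwise $1\le2^r2^{|W|-d}$, and the sum is at most $3^{|W|}\max|\Theta|$ in modulus. Hence

$$|\Psi_{J,K,S}|\le(8qL^2)^{|S|}(2\eta)^{|J|+2|K|}\cdot2(6L)^{|W|}2^{-d}.$$

As $|W|\le2|I|$, this again implies (5.10). □

## 6. Testing small LMIs against the signed distribution.

Let $\beta$ now be a random vector indexed by the terminals, with independent entries uniform on $\Omega$. For every selection $\alpha$, the vector $\omega=y(\alpha,\beta)$ is uniformly distributed. We write $\Phi(\alpha,\beta)$ and $F(\alpha,\beta)$ for the values of $\Phi$ and $F$ at this vector. Our aim is to show that every term of (2.4) has an almost nonnegative average against $\Phi$.

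### 6.1. Regular sets of selections.

We need two known inequalities. For the first, consider finitely many independent random variables. For each subset $B$ of them, let $Y_B$ depend only on the variables in $B$ and have zero mean in each of these. Then

$$\Big\|\sum_BY_B\Big\|_p^2\le\sum_Bp^{|B|}\|Y_B\|_\infty^2,\qquad p\ge2. \tag{6.1}$$

This follows, by induction on the number of variables, from the inequality $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$, which holds when $\mathbf E[Y\mid X]=0$ [22]. We shall combine (6.1) with Markov's inequality $\operatorname{Prob}\{|Y|>e\|Y\|_p\}\le e^{-p}$.

The second is the hypercontractive inequality [21, Chapter 9]. Let $g$ be a function on $\{\pm1\}^q$, and put $\sigma^J=\prod_{j\in J}\sigma_j$ and $\hat g(J)=\mathbf E\,g(\sigma)\sigma^J$. Then

$$\sum_J\lambda^{|J|}\hat g(J)^2\le\|g\|_{1+\lambda}^2,\qquad0\le\lambda\le1. \tag{6.2}$$

Let $I$ be a set of at most $d/2$ inner sites, with closure $W$. Adapting the blockwise density of [13, 14, 19], we call $X\subset\mathcal X$ *$I$-regular* if

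(a) the numbers $a_h$, $h\in I$, and the signs $\sigma_j$, $j\in W$, are constant on $X$;

(b) for every set $S$ of inner sites outside $I$, each value of $a_S$ is taken by at most $(2/\sqrt D)^{|S|}|X|$ elements of $X$;

(c) $|X|\ge L^{-7d}|\mathcal X|$.

LEMMA 6.1. *Let $X$ be $I$-regular. Let the vectors $\varphi(\alpha)\in R^{k'}$, $\alpha\in X$, where $k'\le k$, satisfy*

$$\sum_{\alpha\in X}\varphi(\alpha)\varphi(\alpha)^T=I_{k'},\qquad|\varphi(\alpha)|^2\le2k/|X|. \tag{6.3}$$

*Then, with probability at least $1-2L^{-3d}$,*

$$Z(\beta):=\sum_{\alpha\in X}\Phi(\alpha,\beta)\,\varphi(\alpha)\varphi(\alpha)^T\succeq-\gamma_II_{k'} .$$

*Proof.* By (a), $\omega_W$ is the same for all $\alpha\in X$. Condition on the entries of $\beta$ which determine it, so that $\pi_W$ and $\bar\pi$ become constants. For the loaded $j\notin W$, write $\beta_j=\varsigma_jr_j$, where the sign $\varsigma_j$ and the modulus $r_j$ are independent.

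Let $\Theta_{J,S}(r,\omega_S)$ be the sum over $K$ of the functions $\Psi_{J,K,S}$, evaluated with $\omega_j=r_j$ at these loaded sites. When $J=S=\emptyset$, omit the term $K=\emptyset$. By the parity properties in Lemma 5.4,

$$\Phi(\alpha,\beta)=\pi_W+\sum_{J,S}\sigma^J\varsigma^J\,\Theta_{J,S}\big(r,(\beta_{h,a_h})_{h\in S}\big). \tag{6.4}$$

We first deal with the moduli. Fix $J$, $S$, and values of $r_J$ and $\omega_S$. Apply (6.1) with $p=5d^2$ to $\Theta_{J,S}$ as a function of the remaining moduli. By (5.10),

$$\|\Theta_{J,S}\|_p^2\le\bar\pi^2L^{6|S|}(2\eta)^{2|J|}\sum_K(16p\eta^4)^{|K|}.$$

By (5.1), $16pq\eta^4\le80\kappa_0^2$. The last sum is therefore at most $\exp(80\kappa_0^2)$, and at most $\exp(80\kappa_0^2)-1$ when $J=S=\emptyset$. There are at most $L^{2d}$ choices of $(J,S,r_J,\omega_S)$, and $e^{-p}\le L^{-5d}$. Hence, for small $\kappa_0$, with probability at least $1-L^{-3d}$ the moduli satisfy

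$$|\Theta_{\emptyset,\emptyset}|\le\bar\pi/4,\qquad|\Theta_{J,S}(r,\omega_S)|\le3\bar\pi L^{3|S|}(2\eta)^{|J|}\quad\text{for all }J,S,\omega_S. \tag{6.5}$$

Fix such moduli. For a unit vector $u\in R^{k'}$, the function $\nu(\alpha)=(u^T\varphi(\alpha))^2$ is a probability distribution on $X$, and $\nu\le2k/|X|$. By (6.4), $u^TZu=\pi_W+\Theta_{\emptyset,\emptyset}+Y_u$, where

$$Y_u=\sum_{(J,S)\ne(\emptyset,\emptyset)}\ \sum_{a'\in\{1,\dots,D\}^S}\hat\nu(J,S,a')\,\varsigma^J\,\Theta_{J,S}\big(r,(\beta_{h,a'_h})_{h\in S}\big),$$

$$\hat\nu(J,S,a')=\sum_{\alpha\in X:\ a_S=a'}\nu(\alpha)\sigma^J .$$

Different terms of $Y_u$ correspond to different sets of the independent variables $\varsigma_j$ and $\beta_{h,i}$, and each term has zero mean in each of its variables. Apply (6.1), now with $p=3k+3d^2$. By (6.5),

$$\|Y_u\|_p^2\le9\bar\pi^2\sum_{(J,S)\ne(\emptyset,\emptyset)}\sum_{a'}(4p\eta^2)^{|J|}(pL^6)^{|S|}\,\hat\nu(J,S,a')^2. \tag{6.6}$$

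Here $p\le6q$ and $4p\eta^2\le24\kappa_0\lambda$, where $\lambda=d^{-2}$.

For fixed $S$ and $a'$, the numbers $\hat\nu(J,S,a')$ are Fourier coefficients of the nonnegative function $g(\sigma)=2^q\sum_{a:\,a_S=a'}\nu(\sigma,a)$. Its mean is $\nu\{a_S=a'\}$. By (c), its maximum is at most $2k|\mathcal X|/|X|\le L^{8d}\le e^{8d^2}$. Thus (6.2) gives

$$\sum_J\lambda^{|J|}\hat\nu(J,S,a')^2\le\big(e^{8}\,\mathbf Eg\big)^{2/(1+\lambda)}\le e^{16}\,\nu\{a_S=a'\}^{3/2}.$$

By (b),

$$\sum_{a'}\nu\{a_S=a'\}^{3/2}\le\sqrt{2k}\,(\sqrt2D^{-1/4})^{|S|}.$$

We may assume that $24\kappa_0\le1$. Separating in (6.6) the terms with $S=\emptyset$, in which $J\ne\emptyset$, we obtain

$$\|Y_u\|_p^2\le9e^{16}\bar\pi^2\Big[24\kappa_0+\sqrt{2q}\sum_{s\ge1}\big(2q^4\cdot6qL^6\cdot\sqrt2D^{-1/4}\big)^s\Big].$$

Since $D=L^{30}$, the second term in brackets tends to 0 as $q\to\infty$. For small $\kappa_0$ and large $q$, we therefore have $\|Y_u\|_p\le\bar\pi/(8e)$.

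It follows that $|Y_u|\le\bar\pi/8$ on a $1/4$-net of the sphere, except with probability $9^ke^{-p}\le L^{-3d}$. As $Y_u$ is a quadratic form in $u$, we then have $|Y_u|\le\bar\pi/4$ for all unit $u$. Hence $u^TZu\ge\pi_W-\bar\pi/2\ge-\gamma_I$. □

*Remark 6.1.* The two branches of (2.6) arise in the two halves of this proof. The moduli require $\eta^2\ll q^{-1/2}$, whatever the order of the LMIs. The signs require $\eta^2\ll1/k$.

### 6.2. Reducing to regular sets.

The next lemma finds, in one step, a regular set and weights which provide (6.3). The weights are those of Barthe [3] and Forster [12].

LEMMA 6.2. *Let $X_0\subset\mathcal X$ with $|X_0|\ge L^{-3d}|\mathcal X|$, and let $\psi:X_0\to R^k\setminus\{0\}$. Then there are a set $I$, an $I$-regular set $X\subset X_0$, and positive weights $\mu(\alpha)$, $\alpha\in X$, with the following properties. First,*

$$|X_0|/|\mathcal X|\le kD^{-|I|/2}. \tag{6.7}$$

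*Second, if $H=\sum_X\mu\psi\psi^T$ is regarded as an operator on the span of $\psi(X)$, then the vectors $\varphi=\sqrt\mu\,H^{-1/2}\psi$ satisfy (6.3).*

*Proof.* Consider all ways to choose a set $I$ of inner sites, values of $a_I$ and of the signs in the closure of $I$, and a nonzero subspace $E\subset R^k$. Let $X$ consist of those $\alpha\in X_0$ which have these values and satisfy $\psi(\alpha)\in E$. Take a choice maximizing

$$|X|\,D^{|I|/2}/\dim E .$$

Comparison with $I=\emptyset$, $E=R^k$ gives $|X|\ge|X_0|D^{-|I|/2}/k$. Since $|X|\le|\mathcal X|D^{-|I|}$, we obtain (6.7). Thus $D^{|I|/2}\le kL^{3d}$, which implies both $|I|\le d/2$ and (c). Enlarging $I$ by $S$ prescribes at most $|S|$ more signs, so maximality gives (b). Property (a) holds by construction.

Let $k'=\dim E$. By maximality, a subspace $E'\subset E$ contains $\psi(\alpha)$ for at most $|X|\dim E'/k'$ elements $\alpha\in X$. In particular, $\psi(X)$ spans $E$. Consider the vector in $R^X$ with all entries $k'/|X|$. Its sum over any subset of $X$ is at most the rank of the corresponding vectors $\psi(\alpha)$, with equality for $X$ itself. By Edmonds' description of matroid polytopes [9], it is a convex combination of indicator vectors of bases.

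By the Cauchy–Binet formula, the determinant on $E$ of $\sum_\alpha e^{s_\alpha}\psi(\alpha)\psi(\alpha)^T$ is a positive combination, over all bases $B$, of the numbers $\exp(\sum_{\alpha\in B}s_\alpha)$. Hence the smooth function

$$s\mapsto\ln\det\Big(\sum_{\alpha\in X}e^{s_\alpha}\psi(\alpha)\psi(\alpha)^T\Big)-\frac{k'}{|X|}\sum_{\alpha\in X}s_\alpha$$

is bounded below, and so has points with arbitrarily small gradient. With $\mu(\alpha)=e^{s_\alpha}$, its partial derivatives are $|\varphi(\alpha)|^2-k'/|X|$. This gives the inequality in (6.3). The equality holds by the definition of $H$. □

PROPOSITION 6.3. *Let $\psi(\alpha)\in R^k$ and $\mathcal B(\beta)\succeq0$ be such that $F'(\alpha,\beta)=\psi(\alpha)^T\mathcal B(\beta)\psi(\alpha)\le L$ for all $\alpha,\beta$. Then, for $\alpha$ uniform on $\mathcal X$ and independent of $\beta$,*

$$\mathbf E\,\Phi F'\ge-7kL\,2^{-d}.$$

*Proof.* Start with the weight 1 on the set $\{\psi\ne0\}$. As long as the support $X_0$ of the current weight has at least $L^{-3d}|\mathcal X|$ points, apply Lemma 6.2. Scale $\mu$ to its largest multiple not exceeding the current weight, and subtract it. Scaling does not change $\varphi$, and each step makes the support smaller. We end with a decomposition of the initial weight into finitely many *pieces* $\mu$ and a remainder. By (5.8), the remainder contributes at least $-L\cdot L^{-d}$ to $\mathbf E\,\Phi F'$.

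For a piece $\mu$, let $\mathcal B'=H^{1/2}\mathcal BH^{1/2}\succeq0$, with $\mathcal B$ compressed to the span of $\psi(X)$. Then

$$\sum_\alpha\mu\,\Phi F'=\operatorname{Tr}(\mathcal B'Z),\qquad\operatorname{Tr}\mathcal B'=\sum_\alpha\mu F'\le L\sum_\alpha\mu .$$

By (5.8), $Z\succeq-L^{2d}I_{k'}$ for every $\beta$. By Lemma 6.1, the piece therefore contributes at least

$$-L\,(\gamma_I+2L^{-d})\,\mathbf E_\alpha\mu .$$

The masses $\mathbf E_\alpha\mu$ of all pieces add up to at most 1. Those of the pieces with $|I|=s$ add up to at most $kD^{-s/2}$. Indeed, all these pieces are subtracted from the weight present when the first of them is chosen, and the support of that weight satisfies (6.7). Hence

$$\mathbf E\,\Phi F'\ge-L\Big[3L^{-d}+\sum_{s\ge0}kD^{-s/2}\cdot2L^{3s}2^{-d}\Big]\ge-7kL\,2^{-d}.\qquad\square$$

### 6.3. Completing the proof of Theorem 2.5.

Displace each terminal by $\theta_v$ times its entry of $\beta$, where $v$ is its site. By (4.4) and Lemma 2.2, $F(\alpha,\beta)$ is a sum of $N+1$ terms $\operatorname{Tr}(\mathcal A_l(\alpha)\mathcal B_l(\beta))$ with positive semidefinite factors of order at most $k$. Split each $\mathcal A_l(\alpha)$ into $k$ matrices of the form $\psi\psi^T$. This represents $F$ as a sum of $k(N+1)$ nonnegative functions $\psi(\alpha)^T\mathcal B(\beta)\psi(\alpha)$, each of which is at most $F\le L$. By Proposition 6.3 and the choice of $d$,

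$$\mathbf E\,\Phi F\ge-7k^2(N+1)L\,2^{-d}\ge-28Nq^{10}(qN)^{-13}>-1 .$$

This contradicts Lemma 5.2. Thus (5.2) is false, and (2.6) follows from (5.1). □

## 7. Concluding remarks.

It was observed in [4] that the dual forms of the robust and the multiload problems differ only in whether one $q\times q$ matrix is required to be diagonal. In terms of the cones needed, this difference is substantial. The multiload problem has a small exact conic quadratic description. For the robust problem, conic quadratic systems of polynomial size achieve the factor $\sqrt q$ and, up to logarithms, in general nothing better.

The lower bound has three limitations.

(i) It concerns systems which approximate the compliance of all designs, as is needed when the constraint is to be combined with arbitrary other ones. It says nothing about the running time of algorithms which generate constraints adaptively near one optimal design.

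(ii) It is asymptotic. Neither the power of the logarithm nor the very large degree of the polynomial bounding the number of bars has been optimized, and we do not determine the best factor for exponentially large $N$.

(iii) The ground structure of section 4 is built for the purpose. Whether the factor $\sqrt q$ can be improved when the nodes form a regular grid and all pair connections are allowed remains open.
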